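\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=0.9in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\ul}{\underline{\lambda}}

\begin{document}

\noindent
{\bf\large A short proof of the Li--Miao--Qi theorem on moderate deviations}

\vskip 0.4cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $S_n$ be the sum of $n$ independent copies of a non-degenerate real random variable $X$ with mean $\mu$ and finite variance, and let $g$ be a nondecreasing, unbounded, regularly varying function. Li, Miao, and Qi expressed the upper and lower limits of
$\log \PP\big(S_n-n\mu>x\sqrt{ng(\log n)}\big)/g(\log n)$, $x>0$,
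and of its left-tail and two-sided analogues, through the variance and the tails of $X$. We give a short, self-contained proof of their theorem under the same hypotheses. The summands are truncated once, from above only. A single application of dominated convergence gives the asymptotics of the moment generating function of the truncated sum, and the Gaussian upper and lower bounds both follow from that formula. The only probability inequalities needed are those of Markov and H\"older and the union bound.

\vskip 0.3cm

\noindent {\bf Running Head}:~~A short proof for moderate deviations

\section{Introduction}

In what follows, $X, X_1, X_2,\ldots$ are independent and identically distributed (i.i.d.) real random variables and $S_n=X_1+\cdots+X_n$. When $\EE X^2<\infty$, the mean and the variance of $X$ are denoted by $\mu$ and $\sigma^2$. Logarithms are natural, with $\log 0=-\infty$.

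Suppose that $\sigma^2>0$, $y_n/\sqrt n\to\infty$, and $y_n/n\to0$. If $X$ has a finite moment generating function near the origin, the expansions of Cram\'er [3] and Petrov [10] give
\begin{equation}\label{classical}
\log\PP(S_n-n\mu>y_n)\sim-\frac{y_n^2}{2n\sigma^2}.
\end{equation}
For sufficiently regular $y_n$, Eichelsbacher and L\"owe [5] identified the tail condition that is necessary and sufficient for the corresponding moderate deviation principle. With heavier tails, \eqref{classical} can fail because a single large summand produces the deviation. Non-logarithmic results on this subject may be found in Amosova [1], Nagaev [9], and Rozovskii [12].

Li, Miao, and Qi [8] treated the levels $y_n=x\sqrt{ng(\log n)}$, with $g$ nondecreasing, unbounded, and regularly varying, assuming of $X$ only that $0<\sigma^2<\infty$. They showed that the upper and lower rates of decay are each the minimum of the Gaussian rate and a tail rate. Their proof truncates on both sides, at a level defined through an auxiliary null sequence. It applies Kolmogorov's upper and lower exponential inequalities to two recentred triangular arrays, one of them obtained by conditioning. It also uses two maximal inequalities involving medians, and Karamata's representation theorem. We know of no other proof in the literature. One could shorten it by combining a Fuk--Nagaev upper bound [6] with the lower bound that de Acosta [4] derived from the central limit theorem, but the two Gaussian bounds would still come from separate results.

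The proof given here uses none of these results. Take $\mu=0$, put $c_n=n\sigma^2/y_n$, and replace each $X_i$ by $\min\{X_i,c_n\}$. The new sum never exceeds $S_n$, so a lower bound for its right tail passes to $S_n$ with no error term. It equals $S_n$ unless some $X_i>c_n$, so it serves for the upper bound too. Its moment generating function on the positive half-line is evaluated by dominated convergence, without recentring. Markov's inequality then gives one Gaussian bound and H\"older's inequality gives the other.

The individual devices are known, and our contribution is to combine them so that one computation suffices. Truncation from above followed by the exponential Markov inequality is the method of Fuk and Nagaev [6]. Bakhshizadeh, Maleki, and de la Pe\~na [2] use it with dominated convergence to obtain upper bounds with the correct variance. That limits of moment generating functions on the positive axis determine logarithmic tail asymptotics is the theme of Plachky and Steinebach [11]. Our H\"older step is a Paley--Zygmund argument, close to those of Janson and Warnke [7, Section 2.2] and Zhang and Zhou [13, Theorem 1]. The lower bound from one large summand is classical; see [9]. The comparison with the tail of $X$ at two levels, one on either side of $\sqrt n$, is taken from [8], whose Lemma 3.3 contains two cases of our Lemma 3.2.

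Section 2 states the main theorem of [8] and its converse, as Theorems 2.1 and 2.2. Section 3 contains two lemmas, one on sums and one on regular variation, and Section 4 deduces Theorem 2.1 from them. For completeness, Theorem 2.2 is proved in Section 5; there we follow the argument of [8].

\section{Statement of the main results}

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum of $a$ and $b$. For $\rho\ge0$, the class $\mathcal V_\rho$ consists of the nondecreasing functions $g:[0,\infty)\to[0,\infty)$ such that
\[
\lim_{t\to\infty}g(t)=\infty
\quad\mbox{and}\quad
\lim_{t\to\infty}\frac{g(rt)}{g(t)}=r^\rho~~\mbox{for every}~r>0.
\]
Given $g\in\mathcal V_\rho$, put $a_n=g(\log n)$. We always take $n$ and $t$ so large that $a_n$ and $g(\log t)$ are positive. For a real random variable $Z$, define
\[
L_Z(t)=\frac{\log\big(t^2\,\PP(Z>t)\big)}{g(\log t)},\qquad
\ol(Z)=-\limsup_{t\to\infty}L_Z(t),\qquad
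\ul(Z)=-\liminf_{t\to\infty}L_Z(t).
\]
If $\EE Z^2<\infty$, then $0\le\ol(Z)\le\ul(Z)\le\infty$ by Markov's inequality.

\begin{theorem}[Li, Miao, and Qi]
Suppose that $\EE X^2<\infty$ and $\sigma^2>0$, and let $g\in\mathcal V_\rho$, $\rho\ge0$. Let $f(u)$ be any one of the three functions $u$, $-u$, $|u|$, and put
\[
Z=f(X),\qquad R_n(x)=\frac{\log\PP\big(f(S_n-n\mu)>x\sqrt{ng(\log n)}\big)}{g(\log n)}.
\]
Then, for every $x>0$,
\begin{equation}\label{main}
\limsup_{n\to\infty}R_n(x)=-\left(\frac{x^2}{2\sigma^2}\wedge\frac{\ol(Z)}{2^\rho}\right),
\qquad
\liminf_{n\to\infty}R_n(x)=-\left(\frac{x^2}{2\sigma^2}\wedge\frac{\ul(Z)}{2^\rho}\right).
\end{equation}
Consequently, for $\hat\lambda\in[0,\infty]$,
\begin{equation}\label{iff}
\lim_{n\to\infty}R_n(x)=-\left(\frac{x^2}{2\sigma^2}\wedge\frac{\hat\lambda}{2^\rho}\right)~\mbox{for all}~x>0
\quad\Longleftrightarrow\quad \ol(Z)=\ul(Z)=\hat\lambda.
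\end{equation}
In particular, $R_n(x)\to-x^2/(2\sigma^2)$ for all $x>0$ if and only if $\ol(Z)=\infty$.
\end{theorem}

\begin{remark}
For $Z=X$, $-X$, and $|X|$, the pair $(\ol(Z),\ul(Z))$ is denoted in {\rm [8]} by $(\ol_1,\ul_1)$, $(\ol_2,\ul_2)$, and $(\ol,\ul)$ respectively. The three choices of $f$ therefore give all the assertions of {\rm [8, Theorem 2.1]}.
\end{remark}

The second theorem makes no moment assumption.

\begin{theorem}[Li, Miao, and Qi]
Let $\eta$ be a real number, let $g\in\mathcal V_\rho$, $\rho\ge0$, and put
\[
D_n(x)=\frac{\log\PP\big(|S_n-n\eta|>x\sqrt{ng(\log n)}\big)}{g(\log n)}.
\]
Let {\rm (C)} be the condition that $\EE X^2<\infty$, $\mu=\eta$, and $\sigma^2>0$. For each fixed $x>0$:

\vskip 0.1cm
\noindent{\bf (i)}~~$D_n(x)\to0$ if and only if one of the following holds: $\EE X^2=\infty$; $\EE X^2<\infty$ and $\mu\ne\eta$; {\rm (C)} and $\ol(|X|)=\ul(|X|)=0$.

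\vskip 0.1cm
\noindent{\bf (ii)}~~$-\infty<\limsup_{n}D_n(x)<0$ if and only if {\rm (C)} holds and $\ol(|X|)>0$.

\vskip 0.1cm
\noindent{\bf (iii)}~~$-\infty<\liminf_{n}D_n(x)<0$ if and only if {\rm (C)} holds and $\ul(|X|)>0$.

\vskip 0.1cm
\noindent Thus each of these three properties of $D_n(x)$ holds for all $x>0$ once it holds for one.
\end{theorem}

\begin{remark}
We read the symbols $\lambda_1$ and $\lambda_2$ in {\rm [8, Theorem 2.2]} as $\ol(|X|)$ and $\ul(|X|)$. The requirement $\mu=\eta$ is not printed in parts (ii) and (iii) there, but part (i) shows that it is needed.
\end{remark}

\section{Preliminary lemmas}

All the probability in the proof of Theorem 2.1 is in the first lemma, which does not involve $g$.

\begin{lemma}
Suppose that $\EE X=0$ and $\EE X^2=\sigma^2\in(0,\infty)$. Let $y_n>0$ be such that
\[
c_n:=\frac{n\sigma^2}{y_n}\to\infty\quad\mbox{and}\quad v_n:=\frac{y_n^2}{n\sigma^2}\to\infty.
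\]
Then there are numbers $q_n=e^{-(1/2+o(1))v_n}$ such that, for all large $n$,
\begin{equation}\label{sandwich}
q_n\vee\frac n2\,\PP(X>2y_n)~\le~\PP(S_n>y_n)~\le~q_n+n\,\PP(X>c_n).
\end{equation}
\end{lemma}

\noindent{\it Proof}~~Note that $v_n=y_n/c_n=n\sigma^2/c_n^2$. Define
\[
T_n=\sum_{i=1}^n\left(\frac{X_i}{c_n}\wedge1\right),\qquad q_n=\PP(T_n>v_n).
\]
We have $T_n\le S_n/c_n$, with equality unless some $X_i>c_n$. Hence
\[
q_n\le\PP(S_n>y_n)\le q_n+n\,\PP(X>c_n).
\]

To evaluate $q_n$, fix $s>0$ and write $e^{s(u\wedge1)}=1+su+u^2\varphi(u)$, where $\varphi(0)=s^2/2$. The function $\varphi$ is continuous, and it tends to $0$ at $\pm\infty$ because $e^{s(u\wedge1)}$ is bounded. So $\varphi$ is bounded, and $\EE\big(X^2\varphi(X/c_n)\big)\to\sigma^2s^2/2$ by dominated convergence. Since $\EE X=0$,
\begin{equation}\label{mgf}
\EE e^{sT_n}=\left(1+\frac{\EE\big(X^2\varphi(X/c_n)\big)}{c_n^2}\right)^{n}=e^{(s^2/2+o(1))v_n}
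\quad\mbox{for each fixed}~s>0.
\end{equation}
Markov's inequality gives $q_n\le e^{-v_n}\EE e^{T_n}=e^{-(1/2+o(1))v_n}$. For the reverse bound, fix $s>1$. Splitting according to whether $T_n\le v_n$ or $T_n>v_n$, and applying H\"older's inequality to the second part, we get
\[
\EE e^{sT_n}\le e^{(s-1)v_n}\,\EE e^{T_n}+\big(\EE e^{s^2T_n}\big)^{1/s}\,q_n^{(s-1)/s}.
\]
By \eqref{mgf}, this reads
\[
e^{(s^2/2+o(1))v_n}\le e^{(s-1/2+o(1))v_n}+e^{(s^3/2+o(1))v_n}\,q_n^{(s-1)/s}.
\]
As $s-1/2<s^2/2$, the first term on the right is eventually less than half of the left side. Solving for $q_n$ gives $q_n\ge e^{-(s^3/2+o(1))v_n}$. Since $s>1$ is arbitrary, $q_n=e^{-(1/2+o(1))v_n}$.

Finally, the $n$ events
\[
\{X_i>2y_n\}\cap\{X_j\le2y_n~\mbox{for all}~j\le n,~j\ne i\}\cap\{S_n-X_i\ge-y_n\},\qquad 1\le i\le n,
\]
are disjoint, and each implies $S_n>y_n$. By independence and Markov's inequality for $X_j^2$ and $(S_n-X_i)^2$,
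\[
\PP(S_n>y_n)\ge n\,\PP(X>2y_n)\left(1-\frac{n\sigma^2}{4y_n^2}-\frac{n\sigma^2}{y_n^2}\right).
\]
The last factor tends to $1$, which completes the proof of \eqref{sandwich}.~$\Box$

\vskip 0.3cm

Next we record two elementary properties of $g\in\mathcal V_\rho$. Since $g(2u)\le2^{\rho+1}g(u)$ for large $u$, iteration and monotonicity give $g(u)=O(u^{\rho+1})$. Hence
\begin{equation}\label{growth}
\log a_n=o(\log n).
\end{equation}
Also, squeezing $g(w)$ between $g((r-\epsilon)u)$ and $g((r+\epsilon)u)$ shows that
\begin{equation}\label{rv}
g(w)/g(u)\to r^\rho\quad\mbox{whenever}~u\to\infty~\mbox{and}~w/u\to r\in(0,\infty).
\end{equation}

\begin{lemma}
Let $Z$ be a real random variable and let $g\in\mathcal V_\rho$. Suppose that $t_n\sim C\sqrt n\,a_n^{\kappa}$ for some $C>0$ and some real $\kappa$, and put $\ell_n=a_n^{-1}\log\big(n\,\PP(Z>t_n)\big)$. Then
\[
\limsup_{n\to\infty}\ell_n=-\frac{\ol(Z)}{2^\rho}\quad\mbox{and}\quad\liminf_{n\to\infty}\ell_n=-\frac{\ul(Z)}{2^\rho}.
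\]
\end{lemma}

\noindent{\it Proof}~~By \eqref{growth} and \eqref{rv}, we have $\log t_n\sim\frac12\log n$ and $t_{n+1}\sim t_n$. If $n,t\to\infty$ in such a way that $t\sim t_n$, then $\log(n/t^2)=O(\log a_n)$, and \eqref{rv} gives
\begin{equation}\label{transfer}
\frac{\log\big(n\,\PP(Z>t)\big)}{a_n}
=\frac{g(\log t)}{a_n}\,L_Z(t)+\frac{\log(n/t^2)}{a_n}
=\big(2^{-\rho}+o(1)\big)L_Z(t)+o(1).
\end{equation}
(If $\PP(Z>t)=0$, all three expressions equal $-\infty$.) The choice $t=t_n$ yields
\[
\limsup_{n\to\infty}\ell_n\le-2^{-\rho}\,\ol(Z)\quad\mbox{and}\quad\liminf_{n\to\infty}\ell_n\ge-2^{-\rho}\,\ul(Z).
\]
Conversely, given a large $t$, let $n$ be the largest index with $t_n\le t$. Then $t_n\le t<t_{n+1}$, so $n\to\infty$ and $t\sim t_n\sim t_{n+1}$ as $t\to\infty$. Apply \eqref{transfer} to the pairs $(n,t)$ and $(n+1,t)$. Because the tail of $Z$ is nonincreasing,
\[
\ell_n\ge\big(2^{-\rho}+o(1)\big)L_Z(t)+o(1)\quad\mbox{and}\quad
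\ell_{n+1}\le\big(2^{-\rho}+o(1)\big)L_Z(t)+o(1).
\]
Taking the upper limit in the first inequality and the lower limit in the second, as $t\to\infty$, gives the two reverse bounds.~$\Box$

\section{Proof of Theorem 2.1}

Fix $x>0$, and put $y_n=x\sqrt{na_n}$ and $\gamma=x^2/(2\sigma^2)$. In the notation of Lemma 3.1, we have $v_n=2\gamma a_n\to\infty$ and, by \eqref{growth}, $c_n=(\sigma^2/x)\sqrt{n/a_n}\to\infty$.

Apply Lemma 3.1 to $X-\mu$ if $f(u)=u$, and to $\mu-X$ if $f(u)=-u$. If $f(u)=|u|$, apply it to both and add the corresponding inequalities. Since $|f(X-\mu)-Z|\le|\mu|$, in each case we obtain numbers $Q_n=e^{-(\gamma+o(1))a_n}$ such that, for large $n$,
\[
Q_n\vee\frac n2\,\PP\big(Z>2y_n+|\mu|\big)\le\PP\big(f(S_n-n\mu)>y_n\big)\le Q_n+n\,\PP\big(Z>c_n-|\mu|\big).
\]
The levels $2y_n+|\mu|$ and $c_n-|\mu|$ satisfy the hypothesis of Lemma 3.2, with $\kappa=1/2$ and $\kappa=-1/2$ respectively. Let $\ell_n'$ and $\ell_n''$ be the corresponding sequences $\ell_n$. Taking logarithms, and using $a+b\le2(a\vee b)$, we find
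\[
\big((-\gamma)\vee\ell_n'\big)+o(1)~\le~R_n(x)~\le~\big((-\gamma)\vee\ell_n''\big)+o(1).
\]
The map $u\mapsto(-\gamma)\vee u$ is continuous and nondecreasing on $[-\infty,\infty]$, so it commutes with upper and lower limits. By Lemma 3.2, both outer expressions therefore have upper limit $-\big(\gamma\wedge2^{-\rho}\ol(Z)\big)$ and lower limit $-\big(\gamma\wedge2^{-\rho}\ul(Z)\big)$. This proves \eqref{main}.

The implication from right to left in \eqref{iff} is immediate from \eqref{main}, and the other follows on letting $x\to\infty$. The last assertion of the theorem is the case $\hat\lambda=\infty$, because $\ol(Z)\le\ul(Z)$.~$\Box$

\section{Proof of Theorem 2.2}

Fix $x>0$ and put $y_n=x\sqrt{na_n}$, so that $y_n/n\to0$ by \eqref{growth}. We check (i)--(iii) in four exhaustive cases.

\vskip 0.1cm
\noindent{\it Case I}~~If (C) holds, all three equivalences follow from \eqref{main} with $f(u)=|u|$.

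\vskip 0.1cm
\noindent{\it Case II}~~If $X=\eta$ almost surely, then $D_n(x)=-\infty$, and both sides of each equivalence are false.

\vskip 0.1cm
In the remaining two cases, it suffices to show that $D_n(x)\to0$.

\vskip 0.1cm
\noindent{\it Case III}~~If $\EE X^2<\infty$ and $\mu\ne\eta$, then $\PP(|S_n-n\eta|>y_n)\to1$ by the weak law of large numbers, so $D_n(x)\to0$.

\vskip 0.1cm
\noindent{\it Case IV}~~Suppose that $\EE X^2=\infty$. Let $Y_i=X_i-X_i'$, where $\{X_i'\}$ is an independent copy of $\{X_i\}$. Then $\EE Y_1^2=\infty$ by Fubini's theorem. Put $W_i=Y_iI\{|Y_i|\le c\}$, with $c$ so large that $\EE W_1^2>0$. By symmetry, $2W_i-Y_i$ has the same law as $Y_i$, and $W_i$ is the average of these two variables. Hence
\[
\PP\left(\Big|\sum_{i=1}^nW_i\Big|>2y_n\right)\le2\,\PP\left(\Big|\sum_{i=1}^nY_i\Big|>2y_n\right)\le4\,\PP\big(|S_n-n\eta|>y_n\big).
\]
Theorem 2.1, applied to the bounded centred variables $W_i$, gives $\liminf_nD_n(x)\ge-2x^2/\EE W_1^2$. The right side tends to $0$ as $c\to\infty$, and $D_n(x)\le0$. Thus $D_n(x)\to0$.~$\Box$

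\vskip 0.6cm

\noindent{\bf References}

\begin{enumerate}

\item Amosova, N. N.: On the probabilities of moderate deviations for sums of independent random variables. Theory Probab. Appl. {\bf 24}, 856-863 (1980).

\item Bakhshizadeh, M., Maleki, A., de la Pe\~na, V. H.: Sharp concentration results for heavy-tailed distributions. arXiv:2003.13819 (2020).

\item Cram\'er, H.: Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. Actualit\'es Sci. Indust. {\bf 736}, 5-23 (1938).

\item de Acosta, A.: A new proof of the Hartman-Wintner law of the iterated logarithm. Ann. Probab. {\bf 11}, 270-276 (1983).

\item Eichelsbacher, P., L\"owe, M.: Moderate deviations for i.i.d. random variables. ESAIM Probab. Stat. {\bf 7}, 209-218 (2003).

\item Fuk, D. Kh., Nagaev, S. V.: Probability inequalities for sums of independent random variables. Theory Probab. Appl. {\bf 16}, 643-660 (1971).

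\item Janson, S., Warnke, L.: The lower tail: Poisson approximation revisited. arXiv:1406.1248 (2014).

\item Li, D., Miao, Y., Qi, Y.: Some results on probabilities of moderate deviations. arXiv preprint (July 2022).

\item Nagaev, S. V.: Large deviations of sums of independent random variables. Ann. Probab. {\bf 7}, 745-789 (1979).

\item Petrov, V. V.: Generalization of Cram\'er's limit theorem. Uspehi Matem. Nauk (N.S.) {\bf 9}, no. 4(62), 195-202 (1954) (Russian).

\item Plachky, D., Steinebach, J.: A theorem about probabilities of large deviations with an application to queuing theory. Period. Math. Hungar. {\bf 6}, 343-345 (1975).

\item Rozovskii, L. V.: Probabilities of large deviations on the whole axis. Theory Probab. Appl. {\bf 38}, 53-79 (1993).

\item Zhang, A. R., Zhou, Y.: On the non-asymptotic and sharp lower tail bounds of random variables. arXiv:1810.09006 (2018).

\end{enumerate}

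\end{document}
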